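# Differentially Private Counting Queries with Low Per-Query Error and Optimal Space: A Characterization by Randomized Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Under pure differential privacy, the maximum error of a histogram must grow with the dimension $d$, but the error of each single entry need not. Aumüller, Lebeda, and Pagh showed that this guarantee is compatible with small space and fast access. We determine, up to a polynomial, how far the phenomenon extends to arbitrary workloads of counting queries.

Let $v$ be the VC dimension of the workload, and let $c$ be the randomized one-way communication complexity of evaluating a query on an item. To answer each query within a small constant fraction of the dataset size under $\varepsilon$-differential privacy, $\Omega((c+\sqrt v)/\varepsilon)$ records are necessary and $O(vc^2/\varepsilon)$ are sufficient. Some workloads need $\Omega(vc/\varepsilon)$. The released representation consists of a public seed and $O(c)$ bits, which is optimal even without privacy.

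The upper bound comes from a general theorem: every sketch with a per-query guarantee can be made private by replacing only its encoder. We also show that the usual approach, hashing the items and then applying a private mechanism, can require exponentially more data.

## 1 Introduction

There are two natural ways to ask that a private release be accurate. *Simultaneous* accuracy requires that, with good probability, all answers are close to the truth. *Per-query* accuracy requires that each fixed answer is close to the truth with good probability.

For histograms over $d$ items the two differ sharply. Pure differential privacy forces a maximum error of $\Omega(\log(d)/\varepsilon)$ [3, 16], while the Laplace mechanism [12] has per-entry error $O(1/\varepsilon)$. Balcer and Vadhan [2] obtained the latter error with a compact representation, and the ALP mechanism of Aumüller, Lebeda, and Pagh [1] added fast access. So a small dataset can give useful answers to point queries, however large the domain is. Which other workloads behave this way, and how compactly can their answers be represented?

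For simultaneous accuracy the picture is classical. Consider a workload of VC dimension $v$ that distinguishes $d$ items. The dataset size needed for constant accuracy lies between $\Omega((v+\log d)/\varepsilon)$ and the bound $O(v\log(d)/\varepsilon)$ of Blum, Ligett, and Roth [6]. We know of no earlier counterpart for per-query accuracy. The factor $\log d$ disappears for point queries but remains for threshold queries, although both have VC dimension one.

### 1.1 Our results

Suppose that a sender holds an item, a receiver holds a query, and the receiver must evaluate the query after one message. Deterministically this takes $\lceil\log_2 d\rceil$ bits. Let $c$ be the number of bits it takes with shared randomness. We show that per-query accuracy depends on $c$ in the way that simultaneous accuracy depends on $\log d$.

**Theorem 1.1 (Informal version of Theorems 5.2, 6.4, and 6.5).** *For a workload $A$, let $N(A,\varepsilon)$ be the smallest dataset size $n$ at which an $\varepsilon$-differentially private release answers each query within $n/20$ with probability $19/20$. For every non-zero workload,*
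$$\Omega\left(\frac{c+\sqrt v}{\varepsilon}\right)\le N(A,\varepsilon)\le O\left(\frac{vc^2}{\varepsilon}\right).$$
*The upper bound uses a public seed and $O(c)$ bits of space, which is optimal. There are workloads with $N(A,\varepsilon)=\Omega(vc/\varepsilon)$.*

The bounds have no further dependence on the dimension or the number of queries. The upper bound follows from a statement about arbitrary randomized data structures.

**Theorem 1.2 (Informal version of Theorem 4.6).** *Suppose that a non-private sketch of $b$ bits answers each query within $\alpha n$ with probability $0.99$. On datasets of size $n\ge Cvb^2/(\varepsilon\alpha^2)$, for an absolute constant $C$, there is an $\varepsilon$-differentially private encoder for the same sketch that answers each query within $2\alpha n$ with probability $0.98$. The hash functions, the space, and the query algorithm are unchanged.*

As an application, suppose that each query contains at most $K$ items. Then $O(v\log^2(K)/\varepsilon)$ records suffice, whereas the Laplace mechanism uses $O(\sqrt K/\varepsilon)$. We construct such workloads with $v\le 3$ on which every mechanism that sees items only through short hash values needs $\Omega(\sqrt K/\varepsilon)$ records. So does every simultaneously accurate mechanism (Theorem 6.6).

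The results have three limitations. A factor $c$ separates our worst-case upper and lower bounds. The encoder is not computationally efficient. Its dependence on the accuracy is polynomial but not optimal, so it does not replace specialized mechanisms such as ALP for histograms.

### 1.2 Techniques

A simultaneously accurate sketch is easy to make private: run the exponential mechanism [19] on its $2^b$ possible contents, scored by maximum error. This fails for a per-query sketch, because every possible content may be badly wrong on some query. Per-query accuracy is a property of the output *distribution*.

We therefore optimize over distributions. For each answer vector we choose the encoding distribution that minimizes the failure probability of the worst query, regularized by entropy. This choice is stable in Kullback–Leibler divergence. By uniform convergence, a sample of $O(vb^2)$ records nearly determines it.

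Stability in divergence is an average-case property, and pure privacy needs control of every log-probability. We estimate each log-probability from samples of geometrically increasing size, clamping each estimate to a shrinking window around the previous one. Small samples have wide windows but rarely contain a given record, while large samples have narrow windows. This bounds the sensitivity of every estimate. For most outputs the true log-probability stays inside all the windows, which gives accuracy.

### 1.3 Overview

Section 2 gives definitions and Section 3 discusses related work. Section 4 presents the private encoder. Section 5 combines it with communication protocols. Section 6 proves the lower bounds, and Section 7 lists open problems.

## 2 Preliminaries

**Problem Setup.** A *workload* is a non-zero matrix $A\in\{0,1\}^{Q\times[d]}$, where $Q$ is a finite set of queries and $[d]$ is the set of items. For a positive integer $n$, the inputs are
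$$X_n=\{x\in\mathbb R_+^d:\|x\|_1\le n\}.$$
This includes the histograms of all datasets with at most $n$ records. The normalized answers are $a(x)=Ax/n\in[0,1]^Q$.

A set of items is *shattered* if the rows of $A$ take all possible patterns on it. The *VC dimension* $v$ is the largest size of a shattered set. We set $v=1$ if this size is zero.

**Utility Measures.** A mechanism outputs a vector $y\in[0,1]^Q$, possibly in implicit form. It is *$(\alpha,\beta)$-accurate* if
$$\Pr[|y_q-a_q(x)|>\alpha]\le\beta\qquad\text{for every }x\in X_n\text{ and }q\in Q.$$
The query may depend on the input, but not on the coins of the mechanism. We say *accurate* for $(1/20,1/20)$-accurate. An accurate mechanism has expected error at most $39/400<1/10$ on each query. A mechanism is *simultaneously accurate* if $\Pr[\|y-a(x)\|_\infty>1/20]\le1/20$ for every $x$.

**Differential Privacy.** Throughout, $0<\varepsilon\le1$. As in [1], two inputs are neighbors if their $\ell_1$-distance is at most one. A mechanism $\mathcal M$ is *$\varepsilon$-differentially private* [12] if
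$$\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]$$
for all neighbors $x,x'$ and all events $E$. Let $N(A,\varepsilon)$ be the least $n$ for which an accurate $\varepsilon$-differentially private mechanism on $X_n$ exists.

We use the standard post-processing and composition properties. Applying the definition along a line segment gives the following.

**Lemma 2.1 (Group privacy).** *If $\mathcal M$ is $\varepsilon$-differentially private and $g\ge0$, then*
$$\mathbb E[g(\mathcal M(x))]\le e^{\varepsilon\lceil\|x-x'\|_1\rceil}\,\mathbb E[g(\mathcal M(x'))].$$

**Sketches.** A *sketch of $b\ge1$ bits* has three parts:

- A public *seed* $r$, drawn independently of the input from a distribution $\rho$ with finite support. For example, $r$ may describe hash functions.
- A randomized *encoder* that maps $(x,r)$ to a string $z\in\{0,1\}^b$.
- A *decoder* that answers query $q$ with $\mathrm{Dec}(r,z,q)\in[0,1]$.

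Accuracy is measured over both $r$ and $z$. We call an encoder $\varepsilon$-differentially private if it is so for every fixed seed.

**One-Way Communication.** In a public-coin one-way protocol for $A$, a sender with an item $i$ sends one message to a receiver with a query $q$. For every pair $(q,i)$, the receiver must output $A_{qi}$ with probability at least $2/3$. Let $c\ge1$ be the least message length of such a protocol. Repetition and majority vote reduce the error to $\zeta$ using $O(c\log(1/\zeta))$ bits. Since $A$ is finite, the public coins may be assumed to have finite support.

**Probabilistic Tools.** Add a dummy item $\bot$ whose column is zero. For $x\in X_n$, let $p_x$ give probability $x_i/n$ to item $i$ and the remaining probability to $\bot$. Writing $\mathrm{TV}$ for total variation distance, we have
$$\mathrm{TV}(p_x^m,p_{x'}^m)\le m\|x-x'\|_1/n.\tag{1}$$
For a sequence $S$ of items, let $a(S)\in[0,1]^Q$ be the average of their columns.

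**Lemma 2.2 (Uniform convergence [25, Theorem 8.3.23]).** *There is an absolute constant $C_0\ge1$ such that for all $x\in X_n$ and $m\ge1$,*
$$\mathbb E_{S\sim p_x^m}\|a(S)-a(x)\|_\infty\le C_0\sqrt{v/m}.$$

Entropy and the divergence $\mathrm{KL}$ are measured in nats. We write $t_+=\max\{t,0\}$.

## 3 Related work

**Per-entry error.** Balcer and Vadhan [2] showed that a private histogram with sparse output cannot have optimal per-entry error, and avoided this obstacle with a hash-based representation. Aumüller, Lebeda, and Pagh [1] reduced the access time to $O(\log d)$, and Lolck and Pagh [17] reduced it to $O(\log\log d)$ in expectation. Related guarantees are known for CountSketch [23] and for sets [24]. These works concern point queries.

**General workloads.** Work on general workloads has mainly studied simultaneous accuracy, from [6] to recent results such as [26]. Under pure privacy, packing arguments [3, 16] make a dependence on the number of distinct columns unavoidable there.

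Nikolov, Talwar, and Zhang [21] and Edmonds, Nikolov, and Ullman [13] characterize the mean squared error over the queries, the latter for approximate privacy at high accuracy. For small datasets, this average can be much smaller than the error on a query chosen with knowledge of the input. On a large histogram, for instance, answering zero everywhere has small average error.

Under approximate privacy, Ghazi, Golowich, Kumar, and Manurangsi [15] obtain simultaneous accuracy with a dataset size polynomial in the Littlestone dimensions of the workload and its dual. One can compress such an output and then obtain pure privacy by mixing with the uniform distribution, as in [2]. This does not give Theorem 1.1, because the Littlestone dimension can be exponential in $v+c$. For example, the root-to-leaf paths of a complete binary tree of depth $K$ have $v=1$, $c=O(\log K)$, and Littlestone dimension $K$.

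| Result | Workloads | Accuracy | Value of $\varepsilon n$ |
|---|---|---|---|
| Laplace mechanism [12] | at most $K$ items per query | per query | $O(\sqrt K)$ |
| Compact histograms [1, 2] | point queries | per query | $O(1)$ |
| Blum, Ligett, and Roth [6] | all | simultaneous | $O(v\log d)$ |
| *Theorem 5.2 (this work)* | all | per query | $O(vc^2)$ |
| *Theorem 6.4 (this work)* | all | per query | $\Omega(c+\sqrt v)$ |
| *Theorem 6.5 (this work)* | worst case | per query | $\Omega(vc)$ |

*Table 1: Dataset size for constant accuracy under $\varepsilon$-differential privacy.*

**Privacy and communication.** The closest earlier characterization is for learning. Building on Beimel, Nissim, and Stemmer [4], Feldman and Xiao [14] showed that the sample complexity of pure private PAC learning equals, up to constants, a one-way communication complexity in which the sender holds the concept. By their theorem, $c$ is the sample complexity of privately learning the columns of $A$. A learner can score each candidate hypothesis on the data and apply the exponential mechanism, which is the step that is unavailable to us. The easier direction, from privacy to short messages, follows the ideas of [4, 14, 18].

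**Sources of techniques.** Stability of regularized minimizers is classical [9]. Obtaining privacy from agreement between samples goes back to sample-and-aggregate [22] and underlies the conversion of replicable algorithms into private ones [10]. Shrinking clipping windows are used for mean estimation in CoinPress [5]. We apply them to log-probabilities and release no intermediate estimate. Lemma 6.3 uses a hybrid argument of the kind found in traitor tracing [8], in the spirit of fingerprinting lower bounds [11].

## 4 The clamped Gibbs mechanism

Fix the seed distribution and decoder of a $b$-bit sketch, an accuracy $\alpha\ge0$, and slack parameters $\gamma,\kappa\in(0,1/2]$. Put
$$\sigma=\kappa/13,\qquad \lambda=b/\sigma.$$

### 4.1 A stable non-private encoder

An *encoding* is a distribution $P$ on pairs $\omega=(r,z)$ whose marginal on $r$ is $\rho$. Let $H(P)\in[0,b]$ be the conditional entropy of $z$ given $r$.

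For an answer vector $a\in[0,1]^Q$, define
$$\ell_{q,a}(r,z)=\min\left\{1,\frac{(|\mathrm{Dec}(r,z,q)-a_q|-\alpha)_+}{\gamma}\right\}.$$
This loss is zero when the error is at most $\alpha$, and one when it is at least $\alpha+\gamma$. Let
$$L_a(P)=\max_{q\in Q}\mathbb E_P[\ell_{q,a}],\qquad F_a(P)=\lambda L_a(P)-H(P).$$
The function $L_a$ is convex in $P$, and
$$|L_a(P)-L_{a'}(P)|\le\|a-a'\|_\infty/\gamma.\tag{2}$$

**Lemma 4.1.** *The function $F_a$ has a unique minimizer $P_a$ among encodings. It satisfies $P_a(z\mid r)\ge e^{-\lambda-b}$ for all $(r,z)$, and every encoding $P$ satisfies*
$$F_a(P)\ge F_a(P_a)+\mathrm{KL}(P\|P_a).$$

*Proof.* For a distribution $\mu$ on $Q$, let
$$G(P,\mu)=\lambda\,\mathbb E_{q\sim\mu}\mathbb E_P[\ell_{q,a}]-H(P).$$
Then $F_a(P)=\max_\mu G(P,\mu)$. The function $G$ is continuous, convex in $P$, and affine in $\mu$, and both domains are compact and convex. By the minimax theorem it has a saddle point $(P^*,\mu^*)$.

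Let $P^\circ$ be the encoding with
$$P^\circ(z\mid r)\propto\exp\big(-\lambda\,\mathbb E_{q\sim\mu^*}[\ell_{q,a}(r,z)]\big).$$
Expanding the divergence shows that $G(P,\mu^*)-\mathrm{KL}(P\|P^\circ)$ does not depend on $P$. Since $P^*$ minimizes $G(\cdot,\mu^*)$, we have $P^*=P^\circ$. Therefore
$$F_a(P)\ge G(P,\mu^*)=G(P^*,\mu^*)+\mathrm{KL}(P\|P^*)=F_a(P^*)+\mathrm{KL}(P\|P^*).$$
So $P^*$ is the unique minimizer. The losses lie in $[0,1]$, which gives $P^\circ(z\mid r)\ge e^{-\lambda}2^{-b}$. ∎

**Lemma 4.2.** *For all $a,a'\in[0,1]^Q$,*
$$\mathrm{KL}(P_a\|P_{a'})\le\frac{2\lambda}{\gamma}\|a-a'\|_\infty
\qquad\text{and}\qquad
L_a(P_{a'})\le\min_PL_a(P)+\sigma+\frac2\gamma\|a-a'\|_\infty.$$

*Proof.* Let $\eta=\|a-a'\|_\infty/\gamma$. By Lemma 4.1, inequality (2), and the optimality of $P_a$,
$$\mathrm{KL}(P_a\|P_{a'})\le F_{a'}(P_a)-F_{a'}(P_{a'})\le F_a(P_a)-F_a(P_{a'})+2\lambda\eta\le2\lambda\eta.$$
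For any encoding $P$, the inequality $F_{a'}(P_{a'})\le F_{a'}(P)$ implies $L_{a'}(P_{a'})\le L_{a'}(P)+b/\lambda$. Apply (2) on both sides and use $b/\lambda=\sigma$. ∎

### 4.2 An $\varepsilon$-differentially private encoder

For a sequence $S$ of items, write
$$w_S(r,z)=\ln P_{a(S)}(z\mid r).$$
This function depends on $S$ but not otherwise on the input.

Let $J$ be the least integer with
$$2^J\ge\frac{2C_0\lambda\sqrt v}{\gamma\sigma}.\tag{3}$$
In particular, $2^J\ge2\lambda\ge\lambda+b$ and $J\ge2$. For $j=1,\dots,J$, define sample sizes and window radii
$$m_j=4^j,\qquad \tau_j=\big(6+\ln(1/\sigma)\big)\,3^{J-j}.$$
Let $\mathrm{clamp}(t;u,\tau)$ be the point of $[u-\tau,u+\tau]$ closest to $t$.

> **Algorithm 1: Clamped Gibbs encoder**
>
> **Parameters:** A seed distribution, a decoder, and $\alpha,\gamma,\kappa$.
> **Input:** A vector $x\in X_n$ and a seed $r$.
> **Output:** A string in $\{0,1\}^b$.
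>
> **(1)** Set $U_0(r,z)=0$ for every $z$.
>
> **(2)** For $j=1,\dots,J$ and every $z$, set
> $$U_j(r,z)=\mathbb E_{S\sim p_x^{m_j}}\Big[\mathrm{clamp}\big(w_S(r,z);\,U_{j-1}(r,z),\,\tau_j\big)\Big].$$
> **(3)** Release $z$ with probability proportional to $\exp(U_J(r,z))$.

The expectations in Step (2) are finite sums, so the only random choice is in Step (3).

**Lemma 4.3.** *Algorithm 1 is $\varepsilon$-differentially private if $n\ge16\,\tau_J4^J/\varepsilon$.*

*Proof.* Fix $\omega=(r,z)$ and neighbors $x,x'$. Let $\Delta_j$ be the absolute difference between the values of $U_j(\omega)$ on these inputs, so $\Delta_0=0$.

We compare the two executions of round $j$ by first changing the center of the window and then changing the distribution of $S$. The clamp is 1-Lipschitz in its center, so the first change contributes at most $\Delta_{j-1}$. For a fixed center, the clamp takes values in an interval of length $2\tau_j$. By (1), the second change contributes at most $2\tau_jm_j/n$. Hence
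$$\Delta_J\le\frac{2\tau_J}{n}\sum_{j=1}^J3^{J-j}4^j\le\frac{8\tau_J4^J}{n}\le\frac\varepsilon2.$$
Each weight in Step (3), and therefore also the sum of the weights, changes by a factor of at most $e^{\varepsilon/2}$. ∎

### 4.3 Estimating a query

Fix an input $x$, and write $a=a(x)$ and $w(r,z)=\ln P_a(z\mid r)$. Let $M$ be the joint distribution of the seed and the output of Algorithm 1. We compare $M$ with the mixture
$$\bar P=\mathbb E_{S\sim p_x^{m_J}}[P_{a(S)}].$$

Let $\phi(t)=e^t-1-t\ge0$. Since $e^t\ge\max\{0,2t\}$ for all real $t$,
$$|t|\le1+\phi(t)\qquad\text{and}\qquad e^t\le2+2\phi(t).\tag{4}$$
Define
$$Y_S(\omega)=w_S(\omega)-w(\omega),\qquad \Phi_j(\omega)=\mathbb E_{S\sim p_x^{m_j}}[\phi(Y_S(\omega))].$$
For every $S$ we have $\mathbb E_{P_a}[e^{Y_S}]=1$, and hence $\mathbb E_{P_a}[\phi(Y_S)]=\mathrm{KL}(P_a\|P_{a(S)})$. Lemmas 2.2 and 4.2, together with (3), give
$$\mathbb E_{P_a}[\Phi_j]\le\frac{2\lambda}{\gamma}\cdot\frac{C_0\sqrt v}{2^j}\le\sigma\,2^{J-j}.\tag{5}$$

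Call $\omega$ *good* if $\Phi_j(\omega)\le3^{J-j}$ for all $j=1,\dots,J$, and *bad* otherwise.

**Lemma 4.4.** *The bad pairs have probability at most $3\sigma$ under $P_a$ and at most $8\sigma$ under $\bar P$. Every good pair satisfies*
$$|U_j(\omega)-w(\omega)|\le2\cdot3^{J-j}\qquad\text{for }j=0,\dots,J.$$

*Proof.* By (5) and Markov's inequality,
$$P_a(\text{bad})\le\sigma\sum_{j=1}^J(2/3)^{J-j}\le3\sigma.$$
By (4),
$$\bar P(\omega)=P_a(\omega)\,\mathbb E_{S\sim p_x^{m_J}}[e^{Y_S(\omega)}]\le P_a(\omega)\big(2+2\Phi_J(\omega)\big).$$
Summing over the bad pairs and using (5) gives $\bar P(\text{bad})\le6\sigma+2\sigma$.

We prove the last claim by induction. For $j=0$, Lemma 4.1 gives $|w(\omega)|\le\lambda+b\le2^J$. If the claim holds for $j-1$, then
$$|U_{j-1}(\omega)-w(\omega)|\le6\cdot3^{J-j}\le\tau_j.$$
So $w(\omega)$ lies in the window of round $j$, and clamping cannot increase the distance to it. By (4),
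$$|U_j(\omega)-w(\omega)|\le\mathbb E_{S\sim p_x^{m_j}}|Y_S(\omega)|\le1+\Phi_j(\omega)\le2\cdot3^{J-j}.\qquad∎$$

**Lemma 4.5.** $\mathrm{TV}(M,\bar P)\le11\sigma$.

*Proof.* Consider the unnormalized measures $W_j(r,z)=\rho(r)e^{U_j(r,z)}$. We bound $W_J$ from above and below, and then normalize.

*Upper bound.* We have $\mathrm{clamp}(t;u,\tau)\le\max\{t,u-\tau\}$. By Jensen's inequality, pointwise,
$$W_j\le\mathbb E_{S\sim p_x^{m_j}}[P_{a(S)}]+e^{-\tau_j}W_{j-1}.\tag{6}$$
The mass of $W_0$ is $2^b$ and $\tau_1\ge b$, so $W_1$ has mass at most $2$. Since every $\tau_j\ge6$, induction gives the same bound for all $j\ge1$. Taking $j=J$ in (6),
$$\sum_\omega\big(W_J(\omega)-\bar P(\omega)\big)_+\le2e^{-\tau_J}\le\sigma.\tag{7}$$

*Lower bound.* Let $\omega$ be good. We omit it from the notation and take $S\sim p_x^{m_J}$. By Lemma 4.4, the upper end of the last window is at least
$$w-6+\tau_J=w+\ln(1/\sigma).$$
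Using $\mathrm{clamp}(t;u,\tau)\ge\min\{t,u+\tau\}$ and $t_+\le e^t$, we get
$$U_J-w\ge\mathbb E_S\min\{Y_S,\ln(1/\sigma)\}\ge\mathbb E_S[Y_S-\sigma e^{Y_S}].$$
Since $1+t=e^t-\phi(t)$, it follows that
$$e^{U_J-w}\ge1+U_J-w\ge(1-\sigma)\,\mathbb E_S[e^{Y_S}]-\Phi_J.$$
Multiplying by $P_a(\omega)$ gives $W_J\ge(1-\sigma)\bar P-P_a\Phi_J$ on the good pairs. By (5) and Lemma 4.4,
$$\sum_\omega\big(\bar P(\omega)-W_J(\omega)\big)_+\le\sigma+\mathbb E_{P_a}[\Phi_J]+\bar P(\text{bad})\le10\sigma.\tag{8}$$

*Normalization.* Inequalities (7) and (8) give $\|W_J-\bar P\|_1\le11\sigma$. The distribution $M$ is obtained by rescaling each $W_J(r,\cdot)$ to have mass $\rho(r)$, which is also the mass of $\bar P(r,\cdot)$. Thus
$$\|M-W_J\|_1=\sum_r\Big|\sum_z\big(\bar P(r,z)-W_J(r,z)\big)\Big|\le11\sigma.$$
Hence $\|M-\bar P\|_1\le22\sigma$. ∎

The following theorem collects the properties of the mechanism.

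**Theorem 4.6.** *There is an absolute constant $C$ with the following property. Let a workload of VC dimension $v$ have an $(\alpha,\beta)$-accurate sketch of $b$ bits on $X_n$. Let $\gamma,\kappa\in(0,1/2]$, and suppose that*
$$n\ge C\,\frac{vb^2\log(1/\kappa)}{\varepsilon\gamma^2\kappa^4}.$$
*Then replacing the encoder by Algorithm 1 gives an $\varepsilon$-differentially private sketch that is $(\alpha+\gamma,\beta+\kappa)$-accurate. The seed distribution, the space, and the decoder are unchanged.*

*Proof.* Minimality of $J$ gives $4^J\le16C_0^2vb^2/(\gamma^2\sigma^4)$, and $\tau_J=O(\log(1/\kappa))$. Privacy follows from Lemma 4.3.

Fix $x$ and let $a=a(x)$. The original encoder shows that $\min_PL_a(P)\le\beta$. By convexity, Lemmas 2.2 and 4.2, and (3),
$$L_a(\bar P)\le\beta+\sigma+\frac{2C_0\sqrt v}{\gamma2^J}\le\beta+2\sigma.$$
The losses lie in $[0,1]$, so Lemma 4.5 gives $L_a(M)\le\beta+13\sigma=\beta+\kappa$. For each query, the probability of an error above $\alpha+\gamma$ is at most $L_a(M)$. ∎

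## 5 Combined data structure

We now build a non-private sketch from a communication protocol and pass its decoder to Algorithm 1.

**Lemma 5.1.** *For $\alpha\in(0,1/2]$ and every $n$, there is an $(\alpha/2,1/40)$-accurate sketch on $X_n$ with $b=O(c\log(1/\alpha)/\alpha^2)$. Its decoder runs the receiver of a $c$-bit protocol $O(\log(1/\alpha)/\alpha^2)$ times.*

*Proof.* Reduce the error of the protocol to $\alpha/320$, and use its public coins as the seed. The encoder draws $S\sim p_x^t$ with $t=\lceil320/\alpha^2\rceil$. For each sampled item it stores the sender's message, with one extra bit to indicate $\bot$. The decoder averages the receiver's $t$ outputs, counting zero for $\bot$.

Fix a query $q$. By Chebyshev's inequality,
$$\Pr[|a_q(S)-a_q(x)|>\alpha/4]\le\frac{4}{t\alpha^2}\le\frac1{80}.$$
The expected fraction of wrong outputs is at most $\alpha/320$. By Markov's inequality, this fraction exceeds $\alpha/4$ with probability at most $1/80$. A union bound finishes the proof. ∎

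**Theorem 5.2.** *There is an absolute constant $C'$ such that for every workload, all $\alpha,\psi\in(0,1/2]$, and all*
$$n\ge C'\,\frac{vc^2\log^2(1/\alpha)\log(1/\psi)}{\varepsilon\alpha^6},$$
*there is an $\varepsilon$-differentially private, $(\alpha,\psi)$-accurate sketch on $X_n$. With $R=\log(1/\alpha)\log(1/\psi)/\alpha^2$, it uses $O(cR)$ bits and answers a query with $O(R)$ calls to the receiver of a $c$-bit protocol.*

*Proof.* Apply Theorem 4.6 to Lemma 5.1 with $\gamma=\alpha/2$, $\kappa=1/40$, and privacy parameter $\varepsilon/s$, where $s=\Theta(\log(1/\psi))$ is an odd integer. This gives an $(\alpha,1/20)$-accurate sketch. Release $s$ independent copies and answer with the median. Privacy follows from composition, and accuracy from Hoeffding's inequality. ∎

**Space.** For constant $\alpha$ and $\psi$ the space is $O(c)$ bits. Every accurate sketch, private or not, needs at least $c$ bits. Indeed, a sender holding $i$ can encode $ne_i$, and the receiver can round the decoded answer.

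If the seed must be stored as well, Newman's sampling argument [20] reduces the protocol in Lemma 5.1 to $O(\log(2d|Q|)/\alpha^2)$ possible seeds. Each copy then needs only $O(\log\log(4d|Q|)+\log(1/\alpha))$ additional bits.

**Sparse queries.** Blum and Roth [7] studied queries that contain few items. For these we obtain a bound that is independent of both $d$ and $|Q|$.

**Corollary 5.3.** *If every row of $A$ has at most $K\ge2$ ones, then $N(A,\varepsilon)=O(v\log^2(K)/\varepsilon)$, using a sketch of $O(\log K)$ bits.*

*Proof.* The sender applies a universal hash function with $3K$ values to its item. The receiver outputs one if some item in its query has the same hash value. The error is at most $1/3$, so $c\le\lceil\log_2(3K)\rceil$. Apply Theorem 5.2. ∎

For example, let the items be any finite set of points in $\mathbb R^t$, and let the queries be the Euclidean balls that contain at most $K$ of them. Then $v\le t+1$, so $O(t\log^2(K)/\varepsilon)$ records suffice, regardless of the number and positions of the points.

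## 6 Lower bounds

### 6.1 Communication is necessary

**Lemma 6.1.** *If an accurate $\varepsilon$-differentially private mechanism on $X_n$ exists, then $\varepsilon n\ge2$ and $\varepsilon n\ge c/4$.*

*Proof.* Round the output to $\{0,1\}^Q$. Let $\pi$ be its distribution on input $0$, and let $\pi_i$ be its distribution on input $ne_i$. Group privacy gives $\pi_i\le e^{\varepsilon n}\pi$. For a pair with $A_{qi}=1$, accuracy then implies $19/20\le e^{\varepsilon n}/20$. So $\varepsilon n\ge\ln19>2$.

We construct a protocol by rejection sampling. The public coins specify $T=\lceil2e^{\varepsilon n}\rceil$ independent samples from $\pi$. The sender accepts each sample $y$ with probability $\pi_i(y)/(e^{\varepsilon n}\pi(y))$. It sends the index of the first accepted sample, or an arbitrary index if there is none. The receiver outputs coordinate $q$ of that sample.

The probability that no sample is accepted is $(1-e^{-\varepsilon n})^T\le e^{-2}$. Otherwise the chosen sample has distribution $\pi_i$. The error is therefore at most $e^{-2}+1/20<1/3$, and
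$$c\le\lceil\log_2T\rceil\le2\varepsilon n+3\le4\varepsilon n.\qquad∎$$

### 6.2 VC dimension is necessary

For a random query $q$, write $s_i=2A_{qi}-1$. For a set $T$ of items, let $\mathbb E_T$ denote expectation over $q$ conditioned on $s_i=1$ for all $i\in T$.

**Definition 6.2.** Let $k\ge1$ be an integer and $\theta=1/(10k)$. A set $I\subseteq[d]$ is *$k$-generic* if some distribution on queries has the following property. For every $T\subseteq I$ with $|T|<k$, the event defining $\mathbb E_T$ has positive probability, and
$$|\mathbb E_T[s_i]|\le\theta^2,\qquad|\mathbb E_T[s_is_{i'}]|\le\theta^2$$
for all $i\in I\setminus T$ and all $i'\in I\setminus(T\cup\{i\})$.

A shattered set is $k$-generic for every $k$, since we can make its signs independent and uniform.

**Lemma 6.3.** *Suppose that an $\varepsilon$-differentially private mechanism $\mathcal M$ on $X_n$ has expected error at most $1/10$ for every input and query. Then every $k$-generic set $I$ satisfies*
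$$|I|\le60k^2e^{\varepsilon\lceil n/k\rceil}.$$

*Proof.* We may assume that $|I|\ge2k$.

We first show that a fixed output can be correlated with only a few items. For $y\in[0,1]^Q$, a set $T\subseteq I$ with $|T|<k$, and $i\in I\setminus T$, define
$$g(y,T,i)=\big(\mathbb E_T[y_qs_i]-\theta\big)_+.$$
Let $B$ be the set of items with $g(y,T,i)>0$. By Cauchy–Schwarz,
$$\sum_{i\in B}\mathbb E_T[y_qs_i]\le\Big(\mathbb E_T\Big[\Big(\sum_{i\in B}s_i\Big)^2\Big]\Big)^{1/2}\le\sqrt{|B|+|B|^2\theta^2}\le|B|\theta+\frac1{2\theta}.$$
Consequently,
$$\sum_{i\in I\setminus T}g(y,T,i)\le5k.\tag{9}$$
Moreover, the identity $(1+\mathbb E_T[s_i])\,\mathbb E_{T\cup\{i\}}[y_q]=\mathbb E_T[y_q(1+s_i)]$ gives
$$\mathbb E_{T\cup\{i\}}[y_q]-\mathbb E_T[y_q]\le g(y,T,i)+\theta+\theta^2.\tag{10}$$

Now choose distinct items $i_1,\dots,i_k\in I$ uniformly at random, and set
$$x=\frac nk\sum_{j=1}^ke_{i_j},\qquad y=\mathcal M(x),\qquad T_j=\{i_1,\dots,i_j\}.$$
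Let $V_j$ be the expectation of $\mathbb E_{T_j}[y_q]$ over the items and the mechanism. A query containing all of $T_k$ has answer one, so $V_k\ge9/10$. An unconditioned query has expected answer at most $(1+\theta^2)/2$, so $V_0\le6/10+\theta^2/2$.

Fix $j$, and let $y'=\mathcal M(x-(n/k)e_{i_j})$. Given $y'$ and the other $k-1$ items, $i_j$ is uniform on a set of $|I|-k+1\ge|I|/2$ items. By (9),
$$\mathbb E[g(y',T_{j-1},i_j)]\le10k/|I|.$$
Applying Lemma 2.1 for each fixed choice of the items gives
$$\mathbb E[g(y,T_{j-1},i_j)]\le10k\,e^{\varepsilon\lceil n/k\rceil}/|I|.$$
Summing (10) over $j$, we obtain
$$\frac3{10}-\frac{\theta^2}{2}\le V_k-V_0\le k(\theta+\theta^2)+\frac{10k^2e^{\varepsilon\lceil n/k\rceil}}{|I|}.$$
Since $k\theta=1/10$ and $(k+1/2)\theta^2\le0.015$, the last term is at least $0.185>1/6$. ∎

We can now state the characterization.

**Theorem 6.4.** *For every workload $A$ and every $\varepsilon\in(0,1]$,*
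$$\Omega\left(\frac{c+\sqrt v}{\varepsilon}\right)\le N(A,\varepsilon)\le O\left(\frac{vc^2}{\varepsilon}\right),$$
*where the implied constants are absolute.*

*Proof.* The upper bound is Theorem 5.2 with $\alpha=\psi=1/20$. For the lower bound, let $n=N(A,\varepsilon)$ and apply Lemma 6.3 to a largest shattered set with $k=\lceil\varepsilon n\rceil$. Then $\varepsilon\lceil n/k\rceil\le2$, so
$$v\le60e^2\lceil\varepsilon n\rceil^2.\tag{11}$$
Combine this with Lemma 6.1. ∎

Neither term of the lower bound can be improved for all workloads. For all subsets of $[v]$, the Laplace mechanism gives $N=O(\sqrt v/\varepsilon)$. For thresholds on $[d]$, we have $c=\Theta(\log d)$ (see [14]), and [6] gives $N=O(c/\varepsilon)$. On other workloads the two parameters multiply.

**Theorem 6.5.** *Let $v$ be a sufficiently large integer, and let $c$ be an integer with $3\log_2v\le c\le2^{v/4}$. There is a workload with VC dimension at most $v$ and one-way complexity at most $c$ such that $N(A,\varepsilon)=\Omega(vc/\varepsilon)$.*

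*Proof.* Take a uniformly random Boolean matrix with $2^v$ rows and $d=2^c$ columns. Its dimensions imply the two parameter bounds. Let $k=\lfloor v/4\rfloor$ and $\theta=1/(10k)$. We show that, with positive probability, $[d]$ is $k$-generic for the uniform distribution on rows.

For disjoint sets $T,B\subseteq[d]$ with $|T|<k$ and $|B|\le2$, consider the average over the rows of
$$\mathbf 1[s_i=1\text{ for all }i\in T]\cdot\prod_{i\in B}s_i.$$
Its expectation is $2^{-|T|}$ if $B$ is empty, and zero otherwise. By Hoeffding's inequality, it deviates from its expectation by more than $\theta^22^{-k}$ with probability at most
$$2\exp\big(-2^{v-2k}\theta^4/2\big)\le2\exp\big(-2^{v/2}/(20000k^4)\big).$$
There are at most $2^{(c+1)(k+1)}$ pairs $(T,B)$. Since $c\le2^{v/4}$ and $v$ is large, some matrix has no such deviation. For this matrix, each conditioning event has probability at least $2^{-k}$, so the conditions of Definition 6.2 hold.

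Lemma 6.3 now shows that an accurate mechanism on $X_n$ must have
$$\varepsilon n/k\ge c\ln2-\ln(60k^2)-1.$$
The right-hand side is $\Omega(c)$ because $c\ge3\log_2v$ and $v$ is large. ∎

### 6.3 Hashing first can be exponentially worse

A natural route to Theorem 5.2 would be to replace each item by its protocol message and then run a private mechanism on the smaller domain. We show that this fails, even with much longer messages.

An *$\ell$-bit hashing mechanism* draws a function $h:[d]\to\{0,1\}^\ell$ from an arbitrary distribution that is independent of the input. It then runs an $\varepsilon$-differentially private mechanism $\mathcal M_h$ whose output distribution depends on $x$ only through the multiset
$$\{(h(i),x_i):x_i\ne0\}.$$
The ALP embedding of [1] and hashed histograms with Laplace noise have this form, whatever decoder is applied to them.

**Theorem 6.6.** *For all integers $K\ge3$ and $\ell\ge1$, there is a workload with $v\le3$ and at most $K$ ones per row such that, for every $\varepsilon\in(0,1]$:*

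1. *$N(A,\varepsilon)=O(\log^2(K)/\varepsilon)$.*
2. *Every accurate $\ell$-bit hashing mechanism needs $n=\Omega(\sqrt K/\varepsilon)$.*
3. *Every simultaneously accurate $\varepsilon$-differentially private mechanism needs $n=\Omega(\sqrt K/\varepsilon)$.*

*Proof.* Fix $K$ and $\ell$, put $\zeta=1/1000$, and let $d$ tend to infinity. Draw $|Q|=\lceil d^{5/4}\rceil$ independent uniform tuples $f_q\in[d]^K$. Row $q$ is the indicator of the items in $f_q$. For a function $h$, let $\nu_h$ be the distribution of $h(i)$ for a uniform item $i$.

With probability tending to one, the following properties hold.

(a) *Any two rows share at most two items.* The failure probability is at most $|Q|^2K^6/d^3=o(1)$.

(b) *At most a $d^{-1/2}$ fraction of the tuples have a repeated entry.* The expected fraction is at most $K^2/d$, so this follows from Markov's inequality.

(c) *For every $h$, the distribution of the hashed tuple $h(f_q)$ for uniform $q$ is within total variation distance $\zeta$ of $\nu_h^K$.* Apply Hoeffding's inequality and a union bound over all functions $h$ and all sets of hashed tuples. The failure probability is at most $2^{\ell d}\,2^{2^{\ell K}}e^{-2\zeta^2|Q|}=o(1)$.

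Fix tuples with these properties.

*Claim 1.* Shattering four items would require two rows that share three items. So $v\le3$ by (a), and Corollary 5.3 applies.

*Claim 2.* Given an accurate hashing mechanism, we construct a mechanism for the workload of all subsets of $[K]$. On an input $x'\in\mathbb R_+^K$ of mass at most $n$, draw $h$ and independent uniform items $i_1,\dots,i_K\in[d]$. Compute
$$x=\sum_{t=1}^Kx'_te_{i_t},\qquad y=\mathcal M_h(x).$$
To answer a subset $B\subseteq[K]$, form a tuple $u$ by setting $u_t=h(i_t)$ for $t\in B$ and drawing $u_t$ independently from $\nu_h$ for $t\notin B$. Choose $q$ uniformly among the rows with $h(f_q)=u$, and answer $y_q$. If there is no such row, answer zero. This mechanism is $\varepsilon$-differentially private, because the map $x'\mapsto x$ does not increase $\ell_1$-distances.

Fix $x'$ and $B$, and condition on $h$. The tuple $u$ has distribution $\nu_h^K$ and is independent of $(i_t)_{t\notin B}$. Hence $q$ is also independent of these items. By (c), its distribution is within $\zeta$ of uniform, where we count the absence of a matching row as a separate outcome. When $q$ exists, define
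$$x^*=\sum_{t\in B}x'_te_{f_{q,t}}+\sum_{t\notin B}x'_te_{i_t}.$$

Except with probability $\zeta+d^{-1/2}+2K^2/d$, all of the following hold: the row $q$ exists, its tuple has distinct entries, the items $i_t$ are distinct, and no $i_t$ with $t\notin B$ occurs in $f_q$. In that event, $x$ and $x^*$ give the same multiset of hashed entries, so $\mathcal M_h(x)$ and $\mathcal M_h(x^*)$ have the same distribution. Also $a_q(x^*)=\frac1n\sum_{t\in B}x'_t$, which is the correct answer for $B$.

For every $h$, the pair $(q,x^*)$ is within total variation distance $\zeta$ of the pair obtained from a uniform row $q$ and independent uniform items $(i_t)_{t\notin B}$. The latter pair is independent of $h$, so the hashing mechanism has expected error at most $39/400$ on it. The expected error of our answer is therefore at most
$$\frac{39}{400}+2\zeta+d^{-1/2}+\frac{2K^2}{d}\le\frac1{10}$$
for large $d$.

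The new workload shatters $K$ items. As in (11), Lemma 6.3 gives $K\le60e^2\lceil\varepsilon n\rceil^2$. Since $\varepsilon n\ge2$ by Lemma 6.1, the claim follows.

*Claim 3.* Let $d'$ be the number of distinct columns. By (a) and (b), at least $|Q|/2$ rows are distinct, so $d'\ge\log_2(|Q|/2)$ tends to infinity.

We use the standard packing argument. On input $ne_i$, the rounded output of a simultaneously accurate mechanism equals column $i$ with probability at least $19/20$. On input zero, it therefore equals each distinct column with probability at least $(19/20)e^{-\varepsilon n}$. Hence $\varepsilon n\ge\ln(19d'/20)$, which exceeds $\sqrt K$ for large $d$. ∎

## 7 Open problems

The main question is whether $N(A,\varepsilon)=O(vc/\varepsilon)$ for every workload. This would match Theorem 6.5 and be the exact randomized counterpart of the bound of Blum, Ligett, and Roth. Our second factor of $c$ arises because a sample must approximate all answers to within about $1/c$ before its encoding becomes stable.

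It would also be interesting to find the correct dependence on $\alpha$ in Theorem 5.2, and to identify workloads for which a private encoder with these guarantees runs in polynomial time.
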